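# Learning Bundled Choices from Product Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of bundled goods can decide which items to offer in each category, but cannot decide which combinations a customer may form. We ask how many purchases the seller must observe to predict the choice from every possible offer. We use the bundled multinomial logit model with two categories of $d$ items and dynamic range $\alpha$. For total variation error $\varepsilon$ and adaptively chosen offers, the answer is
$$\frac{d^2\min\{\alpha,d\}}{\varepsilon}+\frac{d^2}{\varepsilon^2}$$
up to logarithmic factors. The worst case is cubic in $d$, although the model has only $d^2$ parameters, and it remains cubic for matrices of bounded rank. In polynomial time, about $d^2\min\{\alpha,d\}/\varepsilon^2$ purchases suffice. We show that a polynomial improvement of this rate would give an approximation algorithm for balanced biclique that is believed not to exist. We also find the rate for offers of bounded size, and for any fixed number of categories.

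## 1 Introduction

Revenue management relies on predicting what customers would buy from assortments that have not been tried. When purchases are bundles, the experiments that can support such predictions are limited. An airline that offers two outbound flights and two connections has offered four itineraries, even if it wants to compare only two of them. If one of the other two is much more attractive, the experiment says almost nothing about the intended comparison. We study the cost of this restriction in two scenarios.

- *Two categories.* The seller offers a set $S$ of items from one category and a set $T$ from another, and a customer buys one pair in $S\times T$. After a sequence of such experiments, the seller must predict the purchase distribution for every $S$ and $T$.
- *Several categories.* A bundle has one item from each of $m$ categories, and both experiments and predictions concern product sets $S_1\times\cdots\times S_m$.

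Customers follow the bundled MultiNomial Logit (MNL) model of Oh, Thekumparampil and Xu [1], which gives each bundle a utility. We ask for accuracy on all assortments at once. A seller with this guarantee can find a nearly optimal assortment for any bounded profit margins specified later.

**Contribution.** We determine the number of purchases needed, up to logarithmic factors, as a function of the number of items, the accuracy and the dynamic range. The dynamic range enters linearly until it reaches $d$, and it multiplies $1/\varepsilon$ rather than $1/\varepsilon^2$. Large offers can be worth a factor of $d$ over offers of bounded size. Under a complexity assumption, the most informative offers cannot be found efficiently, and we identify the best polynomial-time rate. With $m$ categories and $N=d^m$ bundles, the worst-case cost at constant accuracy is about $N^{2-1/m}$.

**Related work.** The paper [1] and its extended version [2] estimate a low-rank utility matrix in Frobenius norm from random offers. Their bounds are exponential in the dynamic range, and [2] shows that large offers bring no essential gain in that setting. Our loss and our sampling scheme both differ from theirs.

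The closest result is due to Chierichetti et al. [3], whose accuracy criterion we adopt. They show that $\Theta(N\log N/\varepsilon^2)$ adaptive queries learn an MNL model on $N$ alternatives when *every* subset may be offered. Pairs suffice, the algorithm is efficient, and the dynamic range plays no role. We show that all three features are lost for product assortments, the second conditionally. Running their algorithm on bundles, with each pair simulated by a $2\times2$ offer, can lose a factor exponential in the dynamic range. Lee and Oh [4] use optimal design to identify a best assortment under a cardinality constraint; their bound has a lower-order term that can also be exponential in the range. Product assortments are the subcube conditioning queries of distribution testing [5], and [6] studies learning a distribution from a restricted family of conditional queries. The target there is the unconditioned distribution. Optimizing over product assortments for a known model is studied in [7]. To our knowledge, the cost of learning the choices from all product assortments has not been considered.

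We use [3] as a subroutine. Our comparison step and layered lower bound are in the spirit of sorting a poset of bounded width [8]. We also use sparse covers [9], greedy spanners [10], the threshold argument behind revenue-ordered assortments [11], and the induced matchings of Ruzsa and Szemerédi [12, 13].

Section 2 describes the model and the algorithm. Section 3 treats two categories and Section 4 treats more. The proofs are in the appendix.

**Notations.** We write $[d]=\{1,\dots,d\}$, $\Lambda=\log(d/\varepsilon)$ and $\bar\alpha=\min\{\alpha,d\}$. Throughout, $d\ge6$, $0<\varepsilon\le1/100$ and $\alpha\ge1$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$, and constants may depend on the number of categories. Total variation distance is $\mathrm{TV}$. The logit of a probability $p$ is $\log(p/(1-p))$, and $\sigma$ is the inverse function. Running times count operations on real numbers.

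## 2 Model and Algorithm

### 2.1 MultiNomial Logit model for bundled purchases

There are $m\ge2$ categories of $d$ items each, and hence $N=d^m$ bundles. Bundle $x\in[d]^m$ has an unknown utility $\Theta_x$ and weight $w_x=e^{\Theta_x}$. We write $w(R)=\sum_{x\in R}w_x$. An *assortment* is a nonempty product set $R=S_1\times\cdots\times S_m$, and its *sides* are the numbers $|S_l|$. A customer who is offered $R$ buys $x\in R$ with probability
$$P_R(x)=\frac{w_x}{w(R)},$$
independently of earlier customers. The *dynamic range* is $\max_x\Theta_x-\min_x\Theta_x$.

A learner chooses each assortment on the basis of earlier purchases. It finally returns a *predictor* $Q$, which assigns a distribution $Q_R$ to every assortment. The predictor is *$\varepsilon$-accurate* if
$$\max_R\ \mathrm{TV}(Q_R,P_R)\le\varepsilon .$$
The learner *succeeds* on $\Theta$ if this happens with probability at least $2/3$.

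When running time is not an issue, the learner can return utilities instead. Given an $(\varepsilon/2)$-accurate predictor, it picks any model within $\varepsilon/2$ of that predictor on all assortments. The true model is one such choice, and every such choice is $\varepsilon$-accurate.

For $2\le k\le d$, let $n^*(\alpha,k)$ be the least number of purchases with which a learner can succeed on all models of dynamic range at most $\alpha$, using offers with sides at most $k$. Predictions are still required for assortments of every size.

### 2.2 Screening and refinement

For $m=2$, any two bundles in a row of $\Theta$ form an assortment. Each row can therefore be learned by the following result.

**Proposition 2.1 (Chierichetti et al. [3]).** *Fix $c>0$. There is a polynomial-time adaptive algorithm that makes $O(d\log d/\eta^2)$ pair queries to an MNL model on $d$ alternatives. With probability at least $1-d^{-c}$, it returns positive weights whose choice distribution is within total variation distance $\eta$ of the truth on every nonempty subset.*

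This does not leave just one unknown scale per row. A row may have up to $d$ widely separated levels, and each level must be related to the other rows. The algorithm has five steps, which are specified in Appendix A.

1. **Rows.** Learn each row, and group its bundles into classes of nearly equal weight.
2. **Labels.** By binary search, coarsely compare all pairs of classes that can be the top classes of two rows of one assortment.
3. **Clusters.** Cover the classes by clusters with small overlap, and measure the relative weights inside each cluster.
4. **Screening.** For each pair of clusters that can compete, select a few assortments that set one against the other. Sample these at a cost proportional to $1/\varepsilon$ to find whether the competition matters.
5. **Refinement.** Select a sparse graph among the pairs that matter. Sample only its edges, at a cost proportional to $1/\varepsilon^2$.

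The versions of the algorithm differ only in the family of assortments searched in Step 4.

## 3 Learning from purchases in two categories

In this section $m=2$, so $\Theta$ is a $d\times d$ matrix.

### 3.1 Performance guarantee

**Theorem 1.** *Suppose $\Theta$ has dynamic range at most $\alpha$. Without knowing $\alpha$, a learner can return an $\varepsilon$-accurate predictor with probability at least $1-d^{-3}$, using any one of the following.*

*(a) $\tilde O\big(d^2\bar\alpha/\varepsilon+d^2/\varepsilon^2\big)$ purchases.*

*(b) $\tilde O\big(d^2\bar\alpha/\varepsilon+d^3/(k\varepsilon^2)\big)$ purchases from offers with sides at most $k$, for any $2\le k\le d$.*

*(c) $\tilde O\big(d^2\bar\alpha/\varepsilon^2\big)$ purchases and $\mathrm{poly}(d,1/\varepsilon)$ time, both to learn and to evaluate any $Q_R$.*

*For fixed $k$, the learner in (b) also runs in polynomial time.*

The proof is in Appendix A. The second term in (a) is the usual cost of estimating $d^2$ parameters. The first is the cost of finding out which comparisons matter. The next theorem shows that this search is unavoidable.

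### 3.2 Information-theoretic lower bound

The obstruction can be seen in the matrix $\Theta_{ij}=g(i+j)$ with $g$ large. Two bundles on the same antidiagonal cannot be offered together without a third that overwhelms both. Place two such matrices on the diagonal of a larger matrix, with their antidiagonals interleaved in utility. To confirm that one antidiagonal lies well below its counterpart in the other block, the learner must try about $d^2$ pairs one at a time. There are about $d$ antidiagonals to check.

**Theorem 2.** *There is a universal $c>0$ such that $n^*(\alpha,k)\ge cd^2/\varepsilon^2$. If $\alpha\ge400\Lambda$, then also*
$$n^*(\alpha,k)\ \ge\ c\,d^2\min\Big\{d,\frac{\alpha}{\Lambda}\Big\}\Big(\frac1\varepsilon+\frac1{k\varepsilon^2}\Big)+\frac{c\,d^3}{k^2\varepsilon^2}.$$
*These bounds hold even if the learner need only succeed on matrices of rank $O(\log d)$. If $\alpha\ge d\Lambda$, rank $O(1)$ suffices.*

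The proof is in Appendix B. Comparing the two theorems gives the following rates.

**Corollary 3.1 (Unrestricted offers).** *For every $\alpha\ge1$,*
$$n^*(\alpha,d)=\tilde\Theta\Big(\frac{d^2\min\{\alpha,d\}}{\varepsilon}+\frac{d^2}{\varepsilon^2}\Big).$$

For $\alpha<400\Lambda$, the first term is $\tilde O(d^2/\varepsilon^2)$, so the first bound of Theorem 2 suffices.

**Corollary 3.2 (Offers of limited size).** *Let $\alpha\ge400\Lambda$. For fixed $k$, we have $n^*(\alpha,k)=\tilde\Theta(d^3/\varepsilon^2)$. If also $\alpha\ge d$, then for every $2\le k\le d$,*
$$n^*(\alpha,k)=\tilde\Theta\Big(\frac{d^3}{\varepsilon}+\frac{d^3}{k\varepsilon^2}\Big).$$

Thus already at logarithmic dynamic range, offers of bounded size need about $d$ times as many purchases as large offers.

Rankings behave differently. An MNL ranking of a $2\times2$ assortment contains a pairwise comparison of any two of its bundles. By Proposition 2.1 applied to all $d^2$ bundles, $\tilde O(d^2/\varepsilon^2)$ such rankings suffice. A ranking of four bundles can therefore be worth about $d$ choices among four bundles.

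### 3.3 Computational lower bound

The learner in Theorem 1(a) searches exponentially many assortments. We relate this search to the maximum balanced biclique problem, which asks for a largest complete subgraph $K_{t,t}$ of a bipartite graph.

**Theorem 3.** *Fix $\delta\in(0,1)$. Let $\alpha=\alpha(d)$ and $\varepsilon=\varepsilon(d)\ge d^{-O(1)}$ be computable in time $\mathrm{poly}(d)$. Suppose that, for all large $d$, a learner succeeds on every matrix of dynamic range at most $\alpha$ using at most*
$$d^{2-\delta}\,\bar\alpha/\varepsilon^2$$
*purchases, and chooses its offers in time $\mathrm{poly}(d)$. Then maximum balanced biclique, on graphs with $b$ vertices on each side, has a randomized polynomial-time $b^{1-\delta/6}$-approximation.*

The proof is in Appendix C. Manurangsi [14, Theorem 3] shows by a randomized reduction that, under the Small Set Expansion Hypothesis, a polynomial-time $b^{1-\delta'}$-approximation for any $\delta'>0$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

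Assuming that hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorem 1(c) is therefore optimal up to a factor $d^{o(1)}$. For example, at $\alpha=d$ and $\varepsilon=1/d$, about $d^4$ purchases suffice, but efficient learners need about $d^5$. Theorem 3 places no limit on computation after the data are collected. The hardness lies in choosing the experiments.

## 4 Bundles from more than two categories

For general $m$, a row consists of all bundles with a given first item. It is a model with $m-1$ categories, so Step 1 can be carried out recursively.

**Theorem 4.** *Fix $m\ge2$. If $\alpha\ge100m^2\Lambda$, then*
$$n^*(\alpha,d)=\tilde\Theta\Big(\frac{d^{2m-2}\min\{\alpha,d\}}{\varepsilon}+\frac{d^m}{\varepsilon^2}\Big).$$
*The upper bound holds for all $\alpha\ge1$, with failure probability $d^{-c}$ for any fixed $c$.*

The two bounds are proved in Appendices A and B. With no restriction on the dynamic range, the rate is $N^{2-1/m}/\varepsilon+N/\varepsilon^2$. As the number of categories grows, the first term approaches the cost of examining every pair of bundles.

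## 5 Discussion

Three questions remain. (a) The bounds of Theorems 1(b) and 2 do not match for all intermediate values of $k$ and $\alpha$, and we have not optimized the logarithmic factors. (b) The hard matrices in Theorem 2 have low rank, but differ from a common matrix in only one or two entries. An incoherence assumption would exclude such perturbations and might allow a rate nearly linear in $d$. (c) Our efficient learner returns a predictor. We do not know how to return a utility matrix at the same rate in polynomial time.

# Appendix

## A Proof of Theorem 1 and of the upper bound in Theorem 4

We treat all $m\ge2$ together, with failure probability $d^{-c}$ for an arbitrary fixed $c$. By decreasing $\varepsilon$ by a constant factor, we may assume that $\Lambda$ exceeds any required constant. Set
$$\gamma=\varepsilon/\Lambda^3,\qquad \eta=\gamma/\Lambda,\qquad A=\log(N/\gamma)=O(\Lambda),\qquad D=d^{m-1}.$$

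After Step 1, each measurement offers one assortment repeatedly and records a frequency. While all earlier measurements are accurate, at most $\mathrm{poly}(d,\Lambda)$ are made. With large enough constants in the batch sizes, Bernstein's inequality bounds the conditional failure probability of each by $e^{-C\Lambda}$, for any desired $C$. We therefore assume that none fails.

Write a bundle as $(i,j)$, where $i\in[d]$ is its *row* and $j\in[d]^{m-1}$ is its *column*. An assortment is $S\times T$ with $T$ a product set of columns. Put $w_i(T)=w(\{i\}\times T)$. A *line* consists of $d$ bundles that agree in all but the last category. There are $D$ lines, each contained in a row. For $m=2$, lines and rows coincide.

Step 1 produces weights $\hat w$ that are $\eta$-accurate on all assortments $\{i\}\times T$, with an arbitrary scale in each row. For $m=2$ we use Proposition 2.1, at total cost $\tilde O(d^2/\varepsilon^2)$. For $m>2$ we use induction on $m$ and the conversion in Section 2.1, at total cost $\tilde O(d^{2m-3}\bar\alpha/\varepsilon+N/\varepsilon^2)$. Each row is allowed failure probability $d^{-c-2}$.

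Partition each line into *classes* according to $\lfloor\log\hat w_x\rfloor$, and order its classes by this value. Let $V$ be the set of all classes. Choose a representative $r(u)$ of each class $u$, and put $\theta_u=\Theta_{r(u)}$. The *top* of $\{i\}\times T$ is its bundle of largest $\hat w$, with ties broken by a fixed order. Let $u(i,T)$ be the class of the top.

The proof rests on five lemmas.

**Lemma A.1.** *(i) If $v$ comes $t\ge0$ positions after $u$ in a line, then $\theta_v-\theta_u\ge t/3-1$. In particular, $|V|=O(D\bar\alpha)$.*

*(ii) If $u=u(i,T)$, then*
$$\log w_i(T)=\theta_u+\log\frac{\hat w_i(T)}{\hat w_{r(u)}}+O\big(\eta\log(2|T|)\big),\qquad e^{-1}\le\frac{\hat w_i(T)}{\hat w_{r(u)}}\le e|T|.$$

Classes $u,v$ in different rows $i,i'$ are *adjacent* if $u=u(i,T)$ and $v=u(i',T)$ for some $T$. Shrinking $T$ to the smallest product set containing the columns of the two tops preserves both tops. Every adjacent pair thus has a *witness* $\{i,i'\}\times T$ with sides at most $2$, and adjacency can be computed in polynomial time.

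**Lemma A.2 (Labels).** *Using $\tilde O(D|V|)$ purchases from witnesses, we can give each adjacent pair one of the labels $u\succ v$, $v\succ u$ or $u\sim v$, so that*
$$u\succ v\ \Rightarrow\ \theta_u-\theta_v\ge1,\qquad u\sim v\ \Rightarrow\ |\theta_u-\theta_v|\le3 .$$

**Lemma A.3 (Clusters).** *Using $\tilde O(|V|/\varepsilon^2)$ purchases from witnesses, we can find a family $\mathcal K$ of nonempty subsets of $V$, called clusters, with the following properties.*

*(i) For each class $u$, some cluster contains $u$ and all $v\sim u$. Each class lies in $O(\Lambda)$ clusters.*

*(ii) There are unknown numbers $\phi_K$ and known numbers $t_{K,u}=O(\Lambda)$ such that $t_{K,u}=\theta_u-\phi_K+O(\gamma)$ for all $u\in K$.*

*(iii) Certain pairs of distinct clusters are declared close, and each cluster is close to $O(D\Lambda^2)$ others. If $K\ne K'$ are not close, then $|\theta_u-\theta_v|>A$ for all adjacent $u\in K$ and $v\in K'$.*

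A *$K$-block* is an assortment $G\times T$ with $u(i,T)\in K$ for every $i\in G$. For a bundle $y$ in row $i$ of this block, put $u=u(i,T)$ and define the known weight
$$\tilde w_y=e^{t_{K,u}}\,\hat w_y/\hat w_{r(u)}.$$
Lemmas A.1(ii) and A.3(ii) give
$$w_i(T)=e^{\phi_K+O(\gamma)}\,\tilde w_i(T)\qquad\text{for all }i\in G. \tag{1}$$

A *duel of type $(K,K')$* consists of a $K$-block $G\times T$ and a $K'$-block $G'\times T$, with the same $T$ and with $G\cap G'=\emptyset$. To offer the duel is to offer $(G\cup G')\times T$ and record which block is chosen. By (1), the first block wins with probability $\sigma(\lambda)$, where
$$\lambda=\phi_K-\phi_{K'}+a+O(\gamma),\qquad a=\log\frac{\tilde w(G\times T)}{\tilde w(G'\times T)} . \tag{2}$$
The *offset* $a$ is known, and $|a|=O(\Lambda)$.

A family $\mathcal F$ of duels is *adequate with losses* $\ell_K\ge0$ if, for every duel of type $(K,K')$, some member of $\mathcal F$ of the same type has an offset that differs from it by at most $\log(2+\ell_K+\ell_{K'})$. Write $\ell=\sum_K\ell_K$.

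**Lemma A.4.** *(a) The family of all duels is adequate with $\ell=0$.*

*(b) For $m=2$, the duels whose assortments have sides at most $k$ are adequate with known losses and $\ell=\tilde O(d^2/k)$.*

*(c) For $m=2$, some family that can be listed in polynomial time is adequate with known losses and $\ell=\tilde O(|V|)$.*

**Lemma A.5 (Screening and refinement).** *Given an adequate family, we can estimate the winning probability of every duel between close clusters to within $O(\Lambda\gamma)$. This uses*
$$\tilde O\Big(\frac{D|V|}{\varepsilon}+\frac{|V|+D\ell}{\varepsilon^2}\Big) \tag{3}$$
*purchases from members of the family.*

We now deduce the theorems.

**Cost.** The bound (3) also covers Lemmas A.2 and A.3. Substitute $|V|=O(D\bar\alpha)$ and the three values of $\ell$ from Lemma A.4, and add the cost of Step 1. This gives the three bounds in Theorem 1 and the upper bound in Theorem 4. For $m=2$, all the constructions take polynomial time once $\mathcal F$ is listed. The family in (b) can be listed in polynomial time when $k$ is fixed.

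**Accuracy.** Fix an assortment $S\times T$. The classes $u(i,T)$ for $i\in S$ are pairwise adjacent. Divide $S$ into groups greedily. Choose an ungrouped row as a leader, and group it with all ungrouped rows whose class is labelled $\sim$ to the leader's class. By Lemma A.3(i), each group $G$ gives a $K$-block for some $K$. If its leader has class $u$, then Lemmas A.1 and A.2 give
$$\theta_u-2\le\log w(G\times T)\le\theta_u+5+\log N. \tag{4}$$

No two leaders are labelled $\sim$. Their labels therefore order them correctly by $\theta$, with gaps of at least $1$. Keep the groups of the $\lceil A\rceil$ highest leaders. By (4), the others have total probability $O(Ne^{-A})=O(\gamma)$.

Any two kept groups form a duel, whose winning probability we can estimate to within $O(\Lambda\gamma)$.

- If the two clusters are equal, use (2).
- If they are close, use Lemma A.5.
- Otherwise the leaders differ by more than $A$ in $\theta$. By (4), the group with the higher leader wins with probability $1-O(\gamma)$.

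Choose as a reference the kept group whose smallest estimated winning probability is largest. The heaviest kept group wins each duel with probability at least $1/2$, so the reference wins each with true probability at least $1/3$. The weight of each kept group relative to the reference is then known to within $O(\Lambda\gamma)$. There are $O(\Lambda)$ such ratios, and their sum is at least $1$. Normalizing them gives the distribution of the chosen group to within $O(\Lambda^2\gamma)$.

Given the group, (1) determines the distribution of the row to within $O(\gamma)$. Given the row, $\hat w$ determines the distribution of the bundle to within $\eta$. The total error is $O(\Lambda^2\gamma)=O(\varepsilon/\Lambda)$, which is at most $\varepsilon$. ∎

### A.1 Proof of Lemma A.1

Two bundles in a line form an assortment, so $\hat w$ gives their choice probabilities to within $\eta$. Hence $\theta$ decreases by at most $O(\eta)$ from one class to the next. Representatives two positions apart have $\hat w$-ratio at least $e$, so $\theta$ increases between them by at least $1-O(\eta)\ge2/3$. Summing proves the inequality in (i). A line therefore has at most $\min\{d,3\alpha+4\}$ classes.

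For (ii), let $x$ be the top of $\{i\}\times T$. While some factor of $T$ has more than two items, split its items other than that of $x$ into two nearly equal halves. Delete the half that carries less $\hat w$-weight. Each deletion keeps $x$ and at least half of the weight. After $O(\log(2|T|))$ deletions, at most $2^{m-1}$ bundles remain. Passing to $\{x\}$ then keeps at least a $2^{1-m}$ fraction of the weight.

Each retained fraction is the probability of an event under $\hat w$, on an assortment inside row $i$. It is bounded below by a constant, so it agrees with the true fraction up to a factor $e^{O(\eta)}$. Multiplying these fractions gives
$$\log\frac{w_i(T)}{w_x}=\log\frac{\hat w_i(T)}{\hat w_x}+O\big(\eta\log(2|T|)\big).$$
Finally, $\hat w_x/\hat w_{r(u)}\in[e^{-1},e]$, and this ratio agrees with $w_x/w_{r(u)}$ up to a factor $e^{O(\eta)}$. ∎

### A.2 Proof of Lemma A.2

By Lemma A.1(ii), the row of $u$ wins on a witness for $(u,v)$ with logit
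$$\theta_u-\theta_v+a+O(\eta), \tag{5}$$
where $a=O(1)$ is known. Offer the witness $O(\Lambda)$ times. Report $u\succ v$ if the frequency exceeds $\sigma(a+2)$, report $v\succ u$ if it is below $\sigma(a-2)$, and report $u\sim v$ otherwise. This test gives a valid label.

Fix a class $u$ and a line. Let $v_1,\dots,v_t$ be the classes of that line adjacent to $u$, in order. Binary search with $O(\log d)$ tests finds $s\in\{0,\dots,t\}$ such that the test reported $u\succ v_s$ and did not report $u\succ v_{s+1}$. The first condition is void if $s=0$, and the second if $s=t$.

Then $\theta_{v_s}\le\theta_u-1$ and $\theta_{v_{s+1}}\ge\theta_u-3$. By Lemma A.1(i), the label $u\succ v_l$ is valid for $l\le s-3$, and $v_l\succ u$ is valid for $l\ge s+16$. Test the remaining $O(1)$ classes directly. Do this for all $D|V|$ choices of a class and a line. If a pair receives two labels, keep either one. ∎

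### A.3 Proof of Lemma A.3

We use the sparse cover theorem of Awerbuch and Peleg [9] in the following form. In a graph on $n$ vertices, one can find in polynomial time a family of vertex sets such that:

- every closed neighbourhood is contained in one of the sets;
- each set induces a connected graph of radius $O(\log 2n)$;
- each vertex lies in $O(\log 2n)$ sets.

Applying it to the graph on $V$ with edges $u\sim v$ gives (i).

Choose a rooted spanning tree of depth $O(\Lambda)$ in each cluster $K$, and let $\phi_K$ be the value of $\theta$ at its root. Then $|\theta_u-\phi_K|\le C_1\Lambda$ for all $u\in K$, where $C_1$ is a constant. On a tree edge the logit (5) is $O(1)$, so $O(\Lambda/\eta^2)$ purchases determine $\theta_u-\theta_v$ to within $O(\eta)$. Summing from the root gives $t_{K,u}$ with error $O(\Lambda\eta)=O(\gamma)$. There are $O(\Lambda|V|)$ tree edges in all. This proves (ii) and the bound on the cost.

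For (iii), consider a class $v$ adjacent to some member of $K$. Call it *low* if $u\succ v$ for every adjacent $u\in K$, and *high* otherwise. Low classes satisfy $\theta_v\le\phi_K+C_1\Lambda$, and high classes satisfy $\theta_v\ge\phi_K-C_1\Lambda-3$. Put $W=\lceil3(2C_1\Lambda+A+5)\rceil$. The *window* of $K$ consists of the last $W$ low classes and the first $W$ high classes of each line, or all of them where there are fewer.

A high class $v$ outside the window comes at least $W$ positions after another high class. By Lemma A.1(i),
$$\theta_v\ge\phi_K-C_1\Lambda-4+W/3>\phi_K+C_1\Lambda+A .$$
In the same way, a low class outside the window has $\theta_v<\phi_K-C_1\Lambda-A$. In both cases $|\theta_v-\theta_u|>A$ for all $u\in K$.

Declare two distinct clusters close if each meets the window of the other. A window has $O(D\Lambda)$ classes, each lying in $O(\Lambda)$ clusters. This proves (iii). ∎

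### A.4 Proof of Lemma A.4

Part (a) is immediate.

**Part (b).** Let $\nu(u)$ be the number of bundles $y$ in the row of $u$ with $\hat w_{r(u)}/(3d)\le\hat w_y\le3\hat w_{r(u)}$. Put $\nu(K)=\sum_{u\in K}\nu(u)$ and $\ell_K=6\nu(K)/k$. Each bundle is counted by $O(\log d)$ classes, so $\ell=\tilde O(d^2/k)$.

Given a duel, select the $\lfloor k/2\rfloor$ bundles of largest $\tilde w$ in each block, or all of them if there are fewer. Break ties by the fixed order. Keep only the rows and columns of selected bundles. The resulting assortment has sides at most $k$. The top of every surviving row was selected, so we obtain a duel of the same type with the same weights $\tilde w$.

In the original $K$-block, call a bundle significant if its weight $\tilde w$ is at least $1/d$ times that of the top of its row. There are at most $\nu(K)$ significant bundles, and they carry at least half of the block's weight. The selected bundles therefore carry at least the fraction
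$$\frac12\min\Big\{1,\frac{\lfloor k/2\rfloor}{\nu(K)}\Big\}\ge\frac1{2+\ell_K}.$$
The same holds for $K'$. Neither block gains weight, so the offset changes by at most $\log(2+\ell_K+\ell_{K'})$.

**Part (c).** Take rows $i\ne i'$ and columns $j,j'$, possibly equal, such that $(i,j)$ and $(i',j')$ are the tops for $T_0=\{j,j'\}$. Let $J$ be the set of other columns whose addition changes neither top. Sort the columns $l\in J$ by $\hat w_{il}/\hat w_{i'l}$. Put in $\mathcal F$ the duels between $\{i\}\times T$ and $\{i'\}\times T$, of all applicable types, in which $T$ is the union of $T_0$ and an initial or final segment of $J$. This family can be listed in polynomial time.

Every $T$ with these two tops lies between $T_0$ and $T_0\cup J$. Let $\rho$ be the maximum of $\hat w_i(T)/\hat w_{i'}(T)$ over such $T$. Including exactly the columns of $J$ with $\hat w_{il}>\rho\,\hat w_{i'l}$ maximizes $\hat w_i(T)-\rho\,\hat w_{i'}(T)$, and so attains $\rho$. In the same way, the minimum is attained by a segment at the other end of $J$.

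Adding one column of $J$ multiplies each of the two row weights by a number in $[1,2]$. The segments therefore lead from the smallest offset, through $T_0$, to the largest offset in steps of at most $\log2$. So every duel between two single rows has its offset within $\log2$ of that of a member of $\mathcal F$ of the same type.

In a general duel, keep only the row of largest $\tilde w$-weight in each block. A $K$-block has at most $|K|$ rows, so this changes the offset by at most $\log\max\{|K|,|K'|\}$. Hence $\mathcal F$ is adequate with $\ell_K=2|K|$, and $\ell=O(\Lambda|V|)$. ∎

### A.5 Proof of Lemma A.5

Let $\psi(\lambda)=1/(1+e^{|\lambda|})$ be the probability of the less likely outcome at logit $\lambda$. We use
$$\sigma'(\lambda)\le\psi(\lambda),\qquad \psi(\lambda)\le e^{|\lambda-\lambda'|}\psi(\lambda'). \tag{6}$$

Fix an order for each close pair $(K,K')$, and write $L=2+\ell_K+\ell_{K'}$. For each value of $\lfloor a\rfloor$ attained by a member of $\mathcal F$ of this type, choose one such member and call it a *probe*. The pair has $O(\Lambda)$ probes. If it has none, it has no duels and can be ignored. Match each duel of this type to a probe of nearest offset. By adequacy and (2), the logits $\lambda$ of the duel and $\lambda'$ of its probe satisfy
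$$|\lambda-\lambda'|\le\log L+2. \tag{7}$$

**Screening.** Offer each probe $O(L\Lambda/\gamma)$ times. By Bernstein's inequality, an outcome of probability $p$ has frequency within $p/2+\gamma/(4L)$ of $p$. The smaller of the two frequencies, $\hat\psi$, therefore satisfies
$$|\hat\psi-\psi(\lambda')|\le\frac{\psi(\lambda')}2+\frac{\gamma}{4L}. \tag{8}$$
Define the *strength* of the pair as $q=\min\{1,L\max\hat\psi\}$, with the maximum taken over its probes. By (6)–(8), every duel of this type has
$$\psi(\lambda)=O(q+\gamma). \tag{9}$$

Suppose $q<\gamma$. By (8), each probe has $\psi(\lambda')\le3\gamma/L$. Its majority outcome thus reveals the sign of $\lambda'$, and $|\lambda'|>\log L+2$. By (7), each duel has the same sign as its probe. We predict that the favoured block always wins, and by (9) the error is $O(\gamma)$.

**Refinement.** Divide the pairs with $q\ge\gamma$ into $O(\Lambda)$ groups according to $\lfloor\log_2q\rfloor$. View each group as a graph on $\mathcal K$, and build its greedy spanner [10]. That is, scan the edges, and keep an edge unless its ends are already joined by at most $2\lceil\log_2|\mathcal K|\rceil$ kept edges.

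Each group keeps at most $2|\mathcal K|$ edges. Otherwise the kept graph would have a subgraph of minimum degree at least $3$, and hence a cycle of length at most $2\lceil\log_2|\mathcal K|\rceil$, which the construction forbids.

For each kept pair, take the probe with the largest $\hat\psi$. By (8) and $q\ge\gamma$, it has $L\psi(\lambda')\ge q/2$. Offer it $O(L\Lambda/\gamma^2)$ more times. Both frequencies then have relative error $O(\gamma/\sqrt q)$. By (2), this determines $\phi_K-\phi_{K'}$ to within $O(\gamma/\sqrt q)$.

For any pair of strength $q\ge\gamma$, sum these estimates along a short path in its group. This gives $\phi_K-\phi_{K'}$, and so the logit of each of its duels, with error $O(\Lambda\gamma/\sqrt q)$. That error is $O(\Lambda\sqrt\gamma)$, which is at most $1$. By (6) and (9), the error in the winning probability is
$$O(q)\cdot O(\Lambda\gamma/\sqrt q)=O(\Lambda\gamma).$$

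**Cost.** By Lemma A.3, $|\mathcal K|=\tilde O(|V|)$, and there are $\tilde O(D|V|)$ close pairs. The sum of $\ell_K+\ell_{K'}$ over all close pairs is $\tilde O(D\ell)$. Screening thus uses $\tilde O((D|V|+D\ell)/\varepsilon)$ purchases. Only $\tilde O(|V|)$ pairs are kept, so refinement uses $\tilde O((|V|+D\ell)/\varepsilon^2)$ purchases. Together these give (3). ∎

## B Proof of the information-theoretic lower bounds in Theorems 2 and 4

Let a learner offer $R_1,\dots,R_n$. Call two models *separated* if their choice distributions are more than $2\varepsilon$ apart on some assortment. If the learner succeeds on both, then the laws of its transcript under the two models are at total variation distance at least $1/3$.

Let $\Theta^x$ be obtained from $\Theta$ by adding $20\varepsilon$ to the utility of $x$.

**Lemma B.1.** *Let $X$ be a set of bundles. Suppose that each $x\in X$ has an assortment $R$ on which the logit of $P_R(x)$ lies in $[-0.1,0]$. A learner that succeeds on $\Theta$ and on all $\Theta^x$, $x\in X$, satisfies*
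$$\mathbb E_\Theta\sum_{t=1}^n\sum_{x\in X}P_{R_t}(x)\big(1-P_{R_t}(x)\big)\ge\frac{|X|}{1125\,\varepsilon^2}.$$

Taking $\Theta=0$ and $X=[d]^m$ gives
$$n\ge \frac{N}{1125\,\varepsilon^2}. \tag{10}$$
For $m=2$, this uses only matrices of rank at most one.

For the other bounds, assume $\alpha\ge100m^2\Lambda$ and set
$$b=\lfloor d/2\rfloor,\qquad g=10m\Lambda,\qquad h=\min\Big\{\Big\lfloor\frac b3\Big\rfloor,\Big\lfloor\frac{\alpha}{10mg}\Big\rfloor\Big\},\qquad p=\lfloor b/h\rfloor .$$
Then $h\ge1$, $h$ is of order $\min\{d,\alpha/\Lambda\}$, and $b/2\le ph\le b$.

In each category, reserve $b$ items of type X and $b$ items of type Y. Label $ph$ items of each type by the pairs $(\xi,a)\in\mathbb Z_p\times\{0,\dots,h-1\}$. Fix a function $\pi$ on $\mathbb Z_p^m$ that is zero when $\xi_1+\dots+\xi_m=0$ and lies in $[1,4]$ otherwise.

Consider a bundle whose items are all labelled and of the same type. Its *layer* is $s=a_1+\dots+a_m$, and we give it the utility
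$$\begin{cases}(2s+2)g+2mhg\,\pi(\xi)&\text{for type X},\\(2s+1)g+2mhg\,\pi(\xi)&\text{for type Y}.\end{cases} \tag{11}$$
Call it *regular* if $\pi(\xi)=0$, and *raised* otherwise. All other bundles have utility zero. Let $X_s$ and $Y_s$ be the sets of regular bundles of each type in layer $s$.

All utilities lie in $[0,10mhg]\subseteq[0,\alpha]$. Regular utilities are multiples of $g$ and are at most $2mhg$. Every raised utility exceeds every regular one by at least $g$.

**Lemma B.2.** *If an assortment contains two regular bundles of the same type and layer, then it contains a bundle of that type whose utility is larger by at least $2g$.*

**Lemma B.3.** *A learner that succeeds on all models of dynamic range at most $\alpha$ that differ from (11) in at most two entries has $n\ge c\,d^{2m-2}h/\varepsilon$.*

Together with (10), this proves the lower bound in Theorem 4 and the $1/\varepsilon$ term in Theorem 2.

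Now let $m=2$, and let $\mathcal L=\{\lfloor h/2\rfloor,\dots,\lfloor h/2\rfloor+h-1\}$. For $s\in\mathcal L$,
$$|X_s|=p\min\{s+1,\,2h-1-s\}\ge ph/2\ge b/4 .$$
We keep the utilities (11) for type X, and redesign the $b\times b$ block of bundles whose two items have type Y. Choose disjoint subsets $F$ and $E_s$, $s\in\mathcal L$, of this block, and an integer $1\le Z\le d^2$. Give utility $20hg$ to $F$, utility $(2s+2)g-\log Z$ to $E_s$, and utility zero to the rest of the block. Call the resulting matrix $\Theta$.

Layer $s$ is *active* if some assortment inside the Y block consists of exactly $Z$ members of $E_s$ and otherwise only bundles of utility zero. Define
$$\mathrm{val}(R)=\begin{cases}\max_s|R\cap E_s|&\text{if }R\cap F=\emptyset,\\0&\text{otherwise.}\end{cases}$$

**Lemma B.4.** *Suppose $h'\ge1$ layers are active. A learner with $n\le d^4/\varepsilon^2$ that succeeds on $\Theta$, and on $\Theta^x$ for every regular $x$ of type X, satisfies*
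$$\mathbb E_\Theta\sum_{t=1}^n\mathrm{val}(R_t)\ge\frac{Z\,b\,h'}{9000\,\varepsilon^2}.$$

All matrices in this lemma have dynamic range at most $\alpha$.

To finish Theorem 2, take $F=\emptyset$ and $Z=bp$. Let the sets $E_s$ be disjoint groups of $p$ full columns of the Y block. All $h$ layers are active, and an offer with sides at most $k$ has $\mathrm{val}(R)\le k\min\{k,p\}$. Hence either $n>d^4/\varepsilon^2$, or
$$n\ge\frac{b^2ph}{9000\,k\min\{k,p\}\,\varepsilon^2}\ge\frac{c}{\varepsilon^2}\max\Big\{\frac{d^3}{k^2},\frac{d^2h}{k}\Big\}.$$
Either case gives the remaining terms.

It remains to bound the ranks. A greedy choice gives words $z_\xi\in\{-1,1\}^r$, for $\xi\in\mathbb Z_p$, with $r=O(\log 2p)$ and pairwise Hamming distances at least $r/4$. We may then take
$$\pi(\xi_1,\xi_2)=2-\frac2r\langle z_{\xi_1},z_{-\xi_2}\rangle ,$$
which has rank at most $r+1$. Each block in (11) has rank at most $r+3$, and the Y block made of column groups has rank one. The perturbations add at most two. All matrices used therefore have rank $O(\log 2p)=O(\log d)$. If $\alpha\ge d\Lambda$, then $p=O(1)$. ∎

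### B.1 Proof of Lemma B.1

Passing to $\Theta^x$ adds $20\varepsilon\le0.2$ to the logit of $P_R(x)$. Since $\sigma'>0.24$ on $[-0.1,0.2]$, the two models are separated. By Pinsker's inequality, the Kullback–Leibler divergence between the transcripts is at least $2/9$.

On one offer with $P_R(x)=z$, the divergence is $f(20\varepsilon)$, where $f(t)=\log(1-z+ze^t)-zt$. We have $f(0)=f'(0)=0$, and $f''(t)\le e^tz(1-z)$ for $t\ge0$. Thus $f(20\varepsilon)\le250\varepsilon^2z(1-z)$. Apply the chain rule for the divergence and sum over $x\in X$. ∎

### B.2 Proof of Lemma B.2

An assortment that contains two bundles also contains every bundle formed by taking each item from one of the two. Suppose their $\xi$-labels differ in some category. Exchanging only that item makes the sum of the $\xi$-labels nonzero, and so gives a raised bundle.

Otherwise their $a$-vectors are distinct and have the same sum. The coordinatewise maximum then gives a regular bundle in a higher layer. In both cases, (11) shows that the utility increases by at least $2g$. ∎

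### B.3 Proof of Lemma B.3

Let $\Theta$ be the model (11), and let $\mathcal P=\bigcup_sX_s\times Y_s$. Each type has $p^{m-1}h^m$ regular bundles in at most $mh$ layers, and $|X_s|=|Y_s|$. By the Cauchy–Schwarz inequality,
$$|\mathcal P|\ge\frac{(p^{m-1}h^m)^2}{mh}\ge\frac hm\Big(\frac b2\Big)^{2m-2}.$$

For $(x,y)\in\mathcal P$, define $\Theta^{xy}$ by lowering the utility of $x$ by $g/2$ and raising that of $y$ by $g/2-\log(1/(4\varepsilon))$. The latter amount lies in $[0,g/2]$, and the new model has $w_y=4\varepsilon w_x$.

In the smallest assortment containing $x$ and $y$, all other bundles have utility zero. There $y$ has probability less than $\varepsilon$ under $\Theta$, and more than $3\varepsilon$ under $\Theta^{xy}$. The two models are therefore separated.

Say that $R$ *exposes* $(x,y)$ if it contains both, and contains no bundle whose utility under $\Theta$ exceeds $\Theta_x$. The largest utility in such an $R$ determines the layer, and Lemma B.2 excludes a second member of $X_s$ or of $Y_s$. So each assortment exposes at most one pair. With $\tau=2Ne^{-g/2}$, we claim that
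$$\mathrm{TV}(P_R,P_R^{xy})\le4\varepsilon\,\mathbb I(R\text{ exposes }(x,y))+\tau . \tag{12}$$

This is clear if $R$ contains neither bundle. Otherwise let $z=x$ if $x\in R$, and $z=y$ if not.

*Case 1: under $\Theta$, some bundle of $R$ has larger utility than $z$.* That utility is larger by at least $g$, and is the same in both models. So $x$ and $y$ have total probability at most $2e^{-g/2}$ in each model. The conditional distribution on the remaining bundles is unchanged, which gives (12).

*Case 2: no bundle of $R$ has larger utility than $z$.* By Lemma B.2, all other bundles of $R$ are lower by at least $g$. If $R$ contains only one of $x$ and $y$, then $z$ has probability at least $1-\tau$ in both models. If it contains both, then it exposes $(x,y)$, and $x$ has probability at least $1-4\varepsilon-\tau$ in both models. Again (12) holds.

We may assume $n\le N^2/\varepsilon$, and then $n\tau\le1/6$ by the choice of $g$. Under $\Theta$, some pair $(x,y)$ is exposed at most $n/|\mathcal P|$ times in expectation. Couple the runs under $\Theta$ and $\Theta^{xy}$ until their first differing purchase. By (12),
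$$\frac13\le\frac{4\varepsilon n}{|\mathcal P|}+\frac16 .$$
Thus $n\ge|\mathcal P|/(24\varepsilon)$. ∎

### B.4 Proof of Lemma B.4

Let $X$ be the union of the sets $X_s$ over active layers, so that $|X|\ge bh'/4$. For $x\in X_s$, take an assortment showing that $s$ is active, and add the row and column of $x$. The $Z$ members of $E_s$ together weigh $w_x$, and all remaining bundles other than $x$ have utility zero. The logit of $x$ therefore lies in $[-0.1,0]$, and Lemma B.1 applies.

Fix any assortment $R$ and any $x\in R\cap X_s$. If $R$ contains a bundle of utility at least $\Theta_x+g$, then $P_R(x)\le e^{-g}$.

Otherwise $R$ avoids $F$, all raised bundles, and all $X_{s'}$ and $E_{s'}$ with $s'>s$; here we use $\log Z\le g$. By Lemma B.2, $x$ is then the unique highest bundle of type X in $R$, so at most one $x$ falls in this case. Every bundle of $R$ outside $\{x\}\cup E_s$ has utility at most $\Theta_x-g$. Hence $1-P_R(x)\le\mathrm{val}(R)/Z+Ne^{-g}$.

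Combining the two cases,
$$\sum_{x\in X}P_R(x)\big(1-P_R(x)\big)\le\frac{\mathrm{val}(R)}Z+2Ne^{-g}.$$
Since $e^{-g}=(\varepsilon/d)^{20}$ and $n\le d^4/\varepsilon^2$, we have $2nNe^{-g}\le1/(2250\varepsilon^2)$. Lemma B.1 now gives the claim. ∎

## C Proof of the computational lower bound in Theorem 3

Let $\Gamma\subseteq[b]\times[b]$ be the edge set of a bipartite graph, with $b$ large. Put $d=2b$, $\delta'=\delta/6$ and $\beta=b^{-2\delta'}$. It suffices to find a balanced biclique of side at least $b^{\delta'}$ whenever $\Gamma$ contains one, say $B$, of side at least $b^{1-\delta'}$. If there is no such $B$, a single edge already achieves the required ratio.

Here $\Lambda=O(\log d)$. If $\alpha<400\Lambda$, the assumed learner contradicts (10) for large $d$. We may therefore use the construction of Lemma B.4, with $\pi$ taking values in $\{0,1\}$. Note that $\bar\alpha=O(h\log d)$.

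**Induced matchings.** Behrend's construction [12] gives, in polynomial time, a set $U\subseteq[\lfloor b/4\rfloor]$ of size $b^{1-o(1)}$ with no nontrivial three-term arithmetic progression. Following [13], define
$$M_s=\{(s+a,\ s+2a):a\in U\},\qquad s\in\mathcal L .$$
Since $s\le3h/2\le b/2$, these are disjoint matchings in $[b]\times[b]$.

Suppose $(s+a,s+2a')$ lies in some $M_{s'}$, with $a,a'\in U$. Then $2a'-a\in U$, which forces $a=a'$. Thus the rectangle spanned by a subset of $M_s$ contains no other member of any of the matchings.

**The matrix.** Apply a cyclic shift to each side of $\Gamma$; we will try all $b^2$ pairs of shifts. Identify the Y block with $[b]\times[b]$, and set
$$F=([b]\times[b])\setminus\Gamma,\qquad E_s=M_s\cap\Gamma,\qquad Z=\lceil\beta|U|/2\rceil .$$
This defines $\Theta$ without any knowledge of $B$.

Under uniformly random shifts, each entry lies in $B$ with probability at least $\beta$. So some pair of shifts has $\sum_s|M_s\cap B|\ge\beta h|U|$. Each term is at most $|U|$, so at least $\beta h/2$ layers have $|M_s\cap B|\ge Z$.

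These layers are active. Indeed, any $Z$ members of $M_s\cap B$ span a rectangle inside $B$. That rectangle avoids $F$ and contains no other member of any matching.

**Recovering a biclique.** Run the learner on $\Theta$, and simulate the purchases ourselves. This takes polynomial time, up to an exponentially small sampling error. The learner uses $n\le h\,d^{2-6\delta'+o(1)}/\varepsilon^2$ purchases. For the good pair of shifts, Lemma B.4 gives
$$\mathbb E\max_t\mathrm{val}(R_t)\ \ge\ \frac{c\,\beta^2|U|\,b\,h}{n\,\varepsilon^2}\ \ge\ d^{2\delta'-o(1)}\ \ge\ b^{\delta'}+1 .$$
Since $\mathrm{val}\le b$, some offer has $\mathrm{val}(R_t)\ge b^{\delta'}$ with probability at least $1/b$.

Such an offer avoids $F$, so its intersection with the Y block is a biclique of $\Gamma$. It contains at least $b^{\delta'}$ edges of one matching, so both of its sides have at least that size.

Repeat the simulation $2b$ times for each pair of shifts, and return the largest balanced biclique obtained from the offers in this way. The procedure takes polynomial time and succeeds with probability at least $2/3$. ∎
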